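# The Complexity of Training One-Dimensional Graph Neural Networks, using Exact Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Graph Neural Network (GNN) is one-dimensional if every node holds a single number in every layer. Training such networks with ReLU activation is known to be NP-hard, but the exact complexity has remained open. We show that it depends on one architectural choice. If a node and its neighbors share a weight, training is NP-complete. If the node has a weight of its own, training is complete for the existential theory of the reals, and optimal parameters may require arbitrary algebraic numbers. Both results hold for sum and mean aggregation, already for fitting the labels exactly on a tree of maximum degree three. Our proofs use exact compression in reverse: we design hard learning problems on multigraphs and decompress them into equivalent problems on simple graphs.

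## 1 Introduction

Training a neural network to optimality has long been known to be NP-hard [5], and recent work has located the boundary of tractability more precisely [3, 7, 8]. For several architectures the problem is complete for $\exists\mathbb R$, the class of problems that reduce to solving polynomial equations over the reals [2, 4]. Unless $\mathrm{NP}=\exists\mathbb R$, such problems have no polynomial-size encoding as SAT instances or mixed-integer linear programs that can be computed efficiently.

Graph Neural Networks (GNNs for short) inherit the lower bounds for fully connected networks, since a GNN on an edgeless graph is such a network. Those bounds, like the hardness result for GNNs of Kiani et al. [11], use layers of unbounded dimension. They say little about the cost of message passing itself. To isolate that cost, Ganian, Rocton and Wietheger [9] studied *one-dimensional* GNNs. They proved that training these with ReLU activation is NP-hard for the non-convex $L_p$ losses, $0\le p<1$.

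This leaves the exact complexity open. In particular, it does not tell us whether the problem is in NP, whether it is hard for squared loss, or whether it is hard when the labels can be fitted exactly. Moreover, the layers in [9] are *tied*: as in graph convolutional networks [12], a node and its neighbors share one weight. In many other architectures [10, 15, 17] the node's own weight is *free*.

We answer these questions with the *exact compression* of Bollen, Steegmans, Van den Bussche and Vansummeren [6]. They showed that collapsing nodes that color refinement cannot distinguish yields a learning problem on a multigraph in which every GNN has the same loss as before. We use this equivalence in the opposite direction. A double edge in a multigraph counts a signal twice, and with it all biases that the signal has met so far. This lets us control the layers one at a time. Our contributions are the following.

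(1.) For tied ReLU layers, training is NP-complete. Hardness holds for exact fitting, and hence for all the usual losses at once. (Section 3.3.)

(2.) For free ReLU layers, training is $\exists\mathbb R$-complete. This is our main result. The $\exists\mathbb R$-hardness proofs in [2, 4] use networks of unbounded width, whereas ours uses width one and three parameters per layer. (Section 3.4.)

(3.) Both lower bounds hold on trees of maximum degree three. Moreover, for free layers training remains NP-hard without any activation function. (Section 4.)

| Activation | Tied layers | Free layers |
|---|---|---|
| identity | polynomial time (linear regression; cf. [9]) | **NP-hard** |
| ReLU | **NP-complete** | **$\exists\mathbb R$-complete** |

*Table 1: Training one-dimensional GNNs with sum or mean aggregation and squared loss. Bold entries are proved here.*

Two ingredients of our reductions already occur in [9]: storing Boolean variables in the layers, and using regular graphs to treat several aggregation functions together. Section 2 fixes notation and Section 5 lists what remains open. All proofs are given in the Appendix.

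## 2 Preliminaries

**Background.** We write $[s]_+=\max(s,0)$. The class $\exists\mathbb R$ satisfies $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$. We use two complete problems.

- Given triples of Boolean variables, it is NP-complete to decide whether some assignment makes exactly one variable of each triple true (positive 1-in-3-SAT [16]).
- Given equations of the forms $X=1$, $X+Y=Z$ and $XY=1$, it is $\exists\mathbb R$-complete to decide whether they have a solution with all variables in $[\frac12,2]$ (ETR-INV [1]).

**Graphs.** As in [6], a graph $G$ is a finite directed multigraph, and $G(v'\to v)$ is the multiplicity of an edge. Each node has a rational *feature* $x(v)$. We call $G$ *simple* if it has no loops and its multiplicities are symmetric and at most one. It is *cubic* if every node has exactly three incoming edges, counted with multiplicity.

**Graph Neural Networks.** A *free* GNN of depth $L$ is a tuple $\theta=(a_\ell,w_\ell,b_\ell)_{\ell=1}^L$ of reals. It computes $h_0(v)=x(v)$ and

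$$z_\ell(v)=a_\ell h_{\ell-1}(v)+w_\ell\sum_{v'}G(v'\to v)\,h_{\ell-1}(v')+b_\ell,\qquad h_\ell(v)=[z_\ell(v)]_+ .\tag{1}$$

A *tied* GNN has no parameters $a_\ell$ and instead includes $v$ itself in the aggregation. In (1) this amounts to $a_\ell=w_\ell$.

Equation (1) uses *sum* aggregation. Let $n_v$ be the number of terms aggregated at $v$. *Mean* aggregation divides each term by $n_v$, and *spectral* aggregation divides the term of $v'$ by $\sqrt{n_vn_{v'}}$. On cubic graphs the three differ by a constant factor, which $w_\ell$ absorbs. On such graphs we therefore work with (1) only.

**Learning problems.**

**Definition 2.1.** A *learning problem* consists of a graph, a depth $L$ given in unary, and a set of training nodes $v$ with rational labels $\lambda(v)$. The loss of $\theta$ is the sum of $\mathrm{Loss}(h_L(v),\lambda(v))$ over the training nodes. We say that $\theta$ *fits* the problem if $h_L(v)=\lambda(v)$ for all of them.

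*Training* is the task of deciding, for a problem on a simple graph and a rational threshold, whether some GNN has loss at most the threshold. *Fitting* is the task of deciding whether some GNN fits a problem on a simple graph. Our upper bounds concern the *standard* losses: zero-one, absolute and squared. Our lower bounds concern fitting. They hence apply to every nonnegative loss that vanishes exactly on correct predictions.

**Exact compression.** Color refinement starts from $\mathrm{cr}^0(v)=x(v)$. The color $\mathrm{cr}^{\ell+1}(v)$ is the pair of $\mathrm{cr}^\ell(v)$ and the multiset of $\mathrm{cr}^\ell$-colors of the incoming neighbors of $v$. The next fact is due to [15, 17] for simple graphs and to [6] for multigraphs.

**Proposition 2.2.** *If two nodes, possibly in different graphs, have the same color $\mathrm{cr}^\ell$, then every GNN of the form (1) gives them the same value $h_\ell$.*

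Following [6], two learning problems are *equivalent* if every GNN has the same loss on both.

**We study the following question.**

> *For which complexity class is the training of one-dimensional GNNs complete?*

## 3 Methodology

We build learning problems from small multigraphs, each of which imposes one equation on the parameters. Section 3.1 defines these gadgets and decompresses them. Section 3.2 uses them to bring an arbitrary GNN into a known form. We then encode Boolean variables in the biases (Section 3.3) and real variables in the ratios $a_\ell/w_\ell$ (Section 3.4). Throughout, $L\ge4$.

### 3.1 Decompression

**Definition 3.1.** A *leg* is a path $v_0,\dots,v_L$. Node $v_j$ has *level* $j$, node $v_0$ is the *leaf*, and $v_L$ is the *root*. Consecutive nodes are joined in both directions with multiplicity one, with at most one exception: an edge $v_k\to v_{k+1}$ with $1\le k<L$ may have multiplicity two. The leg is then *doubled at $k$*.

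A *gadget* consists of one, two or three legs that share their root, made cubic by attaching *pads*. A pad is a copy of $K_4$ with one edge subdivided and all features zero. It is attached by one undirected edge at the subdividing node. The root is the only training node. A gadget is *plain* if only its leaves have nonzero features.

```
                                   v0 --- v1
                                            \
v0 --- v1 ==> v2 --- v3 --- v4               v2 --- v3 --- v4
                                            /
                                   v0'--- v1'
```
*Figure 1: A leg doubled at 1 (left) and its decompression (right). Pads are omitted.*

**Proposition 3.2.** *From a disjoint union of gadgets we can compute in polynomial time an equivalent learning problem on a simple, connected, planar, cubic graph.*

Most nodes of a gadget can be evaluated on an even smaller multigraph: a single node with feature zero and a loop of multiplicity three. Its values are $c_0=0$ and $c_\ell=[\zeta_\ell]_+$, where $\zeta_\ell=(a_\ell+3w_\ell)c_{\ell-1}+b_\ell$.

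**Lemma 3.3.** *If all nodes within distance $\ell$ of a gadget node $v$ have feature zero, then $h_\ell(v)=c_\ell$.*

All labels in this section are positive. A GNN therefore fits a gadget exactly when $z_L$ at the root equals the label. In particular, it is immaterial whether the last layer applies a ReLU.

### 3.2 Calibration

**Example 3.4.** Suppose that $w_\ell=1$ and $b_\ell=-\beta_\ell\le0$ for all $\ell$, and consider a plain one-legged gadget with a large leaf feature $x$. If the leg is not doubled, the output is $x-(\beta_1+\dots+\beta_L)$. If it is doubled at $k$, the output is
$$2x-(\beta_1+\dots+\beta_k)-(\beta_1+\dots+\beta_L).$$
The double edge hence reveals the $k$-th prefix sum of the biases.

An arbitrary GNN may have negative weights and positive biases. Five plain one-legged *calibration gadgets* force it to behave as in the example:

- for each $x\in\{4L-1,\,4L,\,4L+1,\,4L+2\}$, an undoubled leg with leaf feature $x$ and label $x-L$;
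- a leg doubled at $L-1$, with leaf feature $4L$ and label $6L+1$.

For $1\le k\le L-2$ and $-1\le\gamma\le L$, the *probe* $(k,\gamma)$ is the leg doubled at $k$ with leaf feature $(k+L-1+\gamma)/2$ and all other features zero.

Call a GNN *normal* if all $w_\ell=1$, $b_L=-1$, and $b_1,\dots,b_{L-1}$ are nonpositive with sum $-(L-1)$. For $t\in\mathbb R^L$, let $\theta(t)$ be the normal GNN with layers $(t_\ell,1,-1)$.

**Proposition 3.5.** *If $\theta$ fits the calibration gadgets, then there are $\beta_1,\dots,\beta_{L-1}\ge0$ with sum $L-1$ such that the numbers $\xi_k=k-(\beta_1+\dots+\beta_k)$ have the following properties.*

*(a) On a gadget whose legs are probes $(k_i,\gamma_i)$, the root has $z_L=\sum_i[\xi_{k_i}+\gamma_i]_+-1$.*

*(b) If $\xi_1=\dots=\xi_{L-2}=0$, then $\theta$ has the same outputs as $\theta(t)$, where $t_\ell=a_\ell/w_\ell$.*

*Conversely, every normal GNN fits the calibration gadgets, with $\beta_\ell=-b_\ell$.*

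### 3.3 Tied networks

Probes with $\gamma=L$ let us state linear equations in the $\xi_k$. Probes with $\gamma=-\frac12$ let us state $2[\xi-\frac12]_+=\xi$, whose only solutions are $0$ and $1$. This gives the lower bound below. The upper bound combines the usual rescaling of ReLU layers with guessing the activation pattern, as in [3].

**Theorem 3.6.** *Training tied GNNs with sum or mean aggregation and a standard loss is NP-complete, and the optimum is attained by rational parameters of polynomial size. For all three aggregations, fitting is NP-hard on connected planar cubic graphs with integer features and labels of polynomial magnitude.*

### 3.4 Free networks

By Proposition 3.5 we can restrict attention to the networks $\theta(t)$. Plain gadgets do not depend on $t$, because a signal from a leaf has to move in every layer to reach the root. We therefore also place features on levels 1 and 2. Three signals then travel along a leg, and in layer $\ell$ each of the first two passes a multiple $t_\ell$ of its value to the one behind it.

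Let $\langle x_2,x_1,x_0\rangle$ be the undoubled leg with nonnegative integer features $x_2,x_1,x_0$ on $v_2,v_1,v_0$ and zero elsewhere. We always require $x_2\le L-3$.

**Lemma 3.7.** *Run $\theta(t)$ on a gadget of such legs. On the leg $\langle x_2,x_1,x_0\rangle$, the values $f_\ell=h_\ell(v_{\ell+2})$, $g_\ell=h_\ell(v_{\ell+1})$ and $u_\ell=h_\ell(v_\ell)$ satisfy $g_0=x_1$, $u_0=x_0$ and*

$$\begin{aligned}
f_\ell&=[x_2-\ell]_+ &&(0\le\ell\le L-2),\\
g_\ell&=[g_{\ell-1}+t_\ell f_{\ell-1}-1]_+ &&(1\le\ell\le L-2),\\
u_\ell&=[u_{\ell-1}+t_\ell g_{\ell-1}+e_\ell-1]_+ &&(1\le\ell\le L-1).
\end{aligned}$$

*Here $e_1=f_0$, and $e_\ell=2f_{\ell-1}$ for $\ell\ge2$. At the root, with sums ranging over the legs,*
$$z_L=\sum u_{L-1}+t_L\Big[\sum g_{L-2}-1\Big]_+-1 .$$

When no ReLU clips, $u_{L-1}$ is a polynomial of degree at most two in $t$. To describe it, put

$$P_i=\sum_{j\le i}t_j,\qquad y_i=\sum_{j\le i}(i-j+1)\,t_j,\qquad q_i=-\sum_{j\le i}(i-j+1)\,t_jP_j,$$

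with $y_i=q_i=0$ for $i\le0$. Taking differences gives

$$P_i=y_i-y_{i-1},\qquad t_i=y_i-2y_{i-1}+y_{i-2},\qquad t_iP_i=-(q_i-2q_{i-1}+q_{i-2}).\tag{2}$$

In particular, $t\mapsto(y_1,\dots,y_L)$ is a linear bijection, and $q_i$ depends only on $y_1,\dots,y_i$.

**Definition 3.8.** A *leg system* consists of the equations $y_{L-2}=0$, $y_{L-1}=0$ and $y_L=0$, together with equations stating that a sum of one, two or three terms from $\{y_i,q_i\mid 1\le i\le L-3\}$ equals $0$ or $1$. We require that $y_i$ occurs in the system whenever $q_i$ does.

**Proposition 3.9.** *From a leg system $\Sigma$ and an integer $K\ge1$ we can compute in polynomial time gadgets, with integer features and labels polynomially bounded in $K$ and $L$, such that:*

*(a) if $\theta(t)$ fits the gadgets, then $t$ solves $\Sigma$;*

*(b) if $t$ solves $\Sigma$ and $|y_i|\le K$ for all $i$, then $\theta(t)$ fits the gadgets.*

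For even $i$, the numbers $t_i$ and $P_i$ can all be chosen independently. By (2), a leg system can refer to both of them and to their product. Two layers therefore suffice for one multiplication.

**Theorem 3.10.** *For each of the three aggregations and each standard loss, training free GNNs is $\exists\mathbb R$-complete. Fitting is $\exists\mathbb R$-hard on connected planar cubic graphs with integer features and labels of polynomial magnitude.*

**Corollary 3.11.** *For every real algebraic number $\alpha$ there is a learning problem with integer data that some free GNN fits, and such that the parameters of every fitting GNN generate a field containing $\alpha$.*

**Discussion.** Rescaling eliminates one continuous parameter per layer. In a tied GNN only biases are left, and these enter linearly once the activation pattern is fixed. In a free GNN the ratios $a_\ell/w_\ell$ survive and get multiplied with each other. This ratio is the factor $1+\epsilon$ of the GIN architecture [17]. In dimension one, learning $\epsilon$ instead of fixing it to zero thus moves training from NP-complete to $\exists\mathbb R$-complete.

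## 4 Variations

### 4.1 Trees

The only cycles in our instances lie in the pads, and they can be removed.

**Proposition 4.1.** *For sum and for mean aggregation, the lower bounds of Theorems 3.6 and 3.10 hold on trees of maximum degree three.*

### 4.2 Linear networks

Now drop the ReLU, so that $h_\ell=z_\ell$, and let $A$ be the aggregation matrix. The outputs of tied GNNs form the linear span of $A^Lx$ and $\mathbf 1,A\mathbf 1,\dots,A^{L-1}\mathbf 1$. Training them with squared loss is therefore linear regression.

A free GNN instead applies the filter $p(A)=\prod_\ell(a_\ell I+w_\ell A)$. The polynomial $p$ has only real roots, a constraint familiar from linear convolutional networks [13]. This constraint alone makes training hard.

**Theorem 4.2.** *For all three aggregations, fitting free GNNs with identity activation is NP-hard on connected planar cubic graphs.*

## 5 Conclusion and Future Work

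We have determined the complexity of training one-dimensional ReLU GNNs with sum or mean aggregation. It is NP-complete for tied layers and $\exists\mathbb R$-complete for free layers.

Three cases remain open. First, for free linear GNNs we prove NP-hardness but no matching upper bound. Second, our NP upper bound does not cover spectral aggregation on irregular graphs, where square roots occur. Third, our ReLU gadgets need nodes of degree three. It would be interesting to settle the case of paths and cycles, which corresponds to single-channel convolutional networks.

## A Proofs for Section 3

**Proof of Proposition 3.2.** In a leg doubled at $k$, replace $v_0,\dots,v_k$ and their pads by two copies, and join both copies of $v_k$ to $v_{k+1}$ by an undirected edge. The result is simple and cubic. The map that sends each node to its original preserves features and multisets of incoming neighbors. By induction it preserves all colors $\mathrm{cr}^\ell$, so Proposition 2.2 gives equivalence.

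To connect the graph, order the gadgets and choose one node of level 0 in each. Such a node has two pads. For every two consecutive gadgets, remove one pad from each of the two chosen nodes and join these nodes by an edge. The graph stays cubic. The color $\mathrm{cr}^L$ of a root depends only on the features within distance $L$ and on the edges into nodes within distance $L-1$, so it is unchanged. Finally, every block of the graph is a single edge or a pad, so the graph is planar. ∎

**Proof of Lemma 3.3.** By induction on $\ell$, the node $v$ has the same color $\mathrm{cr}^\ell$ as the node of the one-node multigraph. Apply Proposition 2.2. ∎

**Proof of Proposition 3.5.** Consider a plain gadget and a leg node $v$ of level $\ell$. Put $\Delta(v)=h_\ell(v)-c_\ell$, and call the leg neighbors of $v$ on level $\ell-1$ its children. For $\ell\ge1$, the node $v$ and its other neighbors are at distance at least $\ell$ from every leaf. By Lemma 3.3 they have value $c_{\ell-1}$ in layer $\ell-1$. Hence

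$$z_\ell(v)=\zeta_\ell+w_\ell\sum_{\text{children }v'}G(v'\to v)\,\Delta(v').\tag{3}$$

Assume that $\theta$ fits the calibration gadgets. The output depends on the leaf feature, so no $w_\ell$ is zero. Put $W_\ell=w_1\cdots w_\ell$, with $W_0=1$, and $D(v)=\Delta(v)/W_\ell$. Writing $s(v)=\sum_{\text{children }v'}G(v'\to v)D(v')$, equation (3) becomes $z_\ell(v)=\zeta_\ell+W_\ell\,s(v)$. For $1\le\ell<L$ we therefore have

$$D(v)=\varphi_\ell(s(v)),\qquad \varphi_\ell(s)=\frac{[\zeta_\ell+W_\ell s]_+-[\zeta_\ell]_+}{W_\ell}.$$

The function $\varphi_\ell$ is continuous and vanishes at $0$. It has slope one on the open half-line $I_\ell=\{s\mid\zeta_\ell+W_\ell s>0\}$ and is constant on the complement. We make three observations.

(O1.) *$W_L=1$.* On an undoubled leg with leaf feature $x$, write $D_\ell(x)$ for $D(v_\ell)$. This is nondecreasing in $x$, and the root has $z_L=F(x):=\zeta_L+W_LD_{L-1}(x)$. Suppose that $D_{\ell-1}(x)\notin I_\ell$ for some $\ell<L$ and some $x\in\{4L,4L+1\}$. Then $F$ is constant on $(-\infty,x]$ or on $[x,\infty)$, which contradicts the four distinct labels. By monotonicity, $D_{\ell-1}(x)\in I_\ell$ for all $x\in[4L,4L+1]$. So $F$ has slope $W_L$ on this interval, and the labels give $W_L=1$.

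(O2.) *Put $s_\ell=D_\ell(4L)$ and $\beta_\ell=s_{\ell-1}-s_\ell$. For $1\le\ell<L$ we have $s_\ell>0$, $\beta_\ell\ge0$, and $\varphi_\ell(s)=[s-\beta_\ell]_+$ on $[0,s_{\ell-1}]$. If $\beta_\ell>0$, then $W_\ell>0$ and $\zeta_\ell=-\beta_\ell W_\ell$.*

By induction $s_{\ell-1}>0$, and we saw that $s_{\ell-1}\in I_\ell$. If $0\in I_\ell$, then $\varphi_\ell$ is the identity on $[0,s_{\ell-1}]$ and $\beta_\ell=0$. Otherwise $I_\ell=(\tau,\infty)$ with $0\le\tau<s_{\ell-1}$. Then $W_\ell>0$, $\zeta_\ell=-\tau W_\ell$, $\varphi_\ell(s)=[s-\tau]_+$ and $\beta_\ell=\tau$. In both cases $s_\ell>0$.

(O3.) *$\zeta_L=-1$ and $s_{L-1}=3L+1$.* Indeed, the two gadgets with leaf feature $4L$ give $\zeta_L+s_{L-1}=3L$ and $\zeta_L+2s_{L-1}=6L+1$.

It follows that the $\beta_\ell$ sum to $L-1$, and that the formula in (O2) holds on all of $[0,3L]$.

To prove (a), consider a probe $(k,\gamma)$ with leaf feature $x$, and let $B_k=\beta_1+\dots+\beta_k\le L-1$. All arguments of the $\varphi_\ell$ along this leg lie in $[0,2x]\subseteq[0,3L]$. Hence

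$$D(v_{L-1})=\big[2[x-B_k]_+-(L-1-B_k)\big]_+=[2x-B_k-L+1]_+=[\xi_k+\gamma]_+ .$$

The root $v$ has $z_L=s(v)-1$ by (O1) and (O3), which proves (a).

Under the hypothesis of (b), all $\beta_\ell$ equal $1$. The observations give $W_\ell>0$ and $\zeta_\ell=-W_\ell$ for all $\ell\le L$. Hence all $c_\ell$ vanish and $b_\ell=-W_\ell$. Dividing (1) by $W_\ell$ shows that $h_\ell/W_\ell$ is the value computed by $\theta(t)$. As $W_L=1$, the outputs agree.

Finally, a normal GNN has $c_\ell=0$, $\zeta_\ell=b_\ell$ and $\varphi_\ell(s)=[s+b_\ell]_+$. Substituting these gives the five labels and $\beta_\ell=-b_\ell$. ∎

**Proof of Theorem 3.6.** *(Membership.)* A tied layer computes $z_\ell=w_\ell Ah_{\ell-1}+b_\ell\mathbf 1$ for a rational matrix $A$. Write $w_\ell=\varepsilon_\ell\omega_\ell$ with $\varepsilon_\ell\in\{-1,0,1\}$ and $\omega_\ell>0$. Multiplying the values of each layer $\ell\ge1$ by $\omega_{\ell+1}\cdots\omega_L$ yields a tied GNN with the same outputs and with $w_2,\dots,w_L\in\{-1,0,1\}$.

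Guess these weights. Also guess, for each $v$ and $\ell$, whether $z_\ell(v)\ge0$ or $z_\ell(v)\le0$. All values then become linear functions of $(w_1,b_1,\dots,b_L)$ with coefficients of polynomial size, and the guessed signs define a polyhedron. For absolute loss, a linear program remains. For zero-one loss the same holds after guessing a set of training nodes that are to be predicted correctly. For squared loss, a convex quadratic program remains. Each of these is solvable in polynomial time and, if feasible, has a rational optimum of polynomial size [14].

*(Hardness.)* Take an instance of positive 1-in-3-SAT with $n$ variables, and let $L=2n+2$. Use the calibration gadgets and the following ones.

| For each | Probes | Label |
|---|---|---|
| variable $i$ | $(2i-1,L),\ (2i,L)$ | $2L$ |
| variable $i$ | $(2i-1,L),\ (2i,-\frac12),\ (2i,-\frac12)$ | $L$ |
| triple $\{i,j,k\}$ | $(2i,L),\ (2j,L),\ (2k,L)$ | $3L$ |

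We always have $\xi_k+L>0$. By Proposition 3.5(a), the three rows therefore state

$$\xi_{2i-1}+\xi_{2i}=1,\qquad \xi_{2i-1}+2[\xi_{2i}-\tfrac12]_+=1,\qquad \xi_{2i}+\xi_{2j}+\xi_{2k}=1 .$$

The first two equations force $\xi_{2i}\in\{0,1\}$. So a fitting GNN yields a satisfying assignment.

Conversely, a satisfying assignment gives a solution $\xi_1,\dots,\xi_{L-2}\in\{0,1\}$. Put $\xi_0=\xi_{L-1}=0$ and $\beta_k=1-\xi_k+\xi_{k-1}\ge0$. The tied normal GNN with $b_k=-\beta_k$ fits all gadgets.

Now apply Proposition 3.2. Multiplying all features and labels by $4$ makes them integers. This preserves solvability, since the biases can be multiplied by $4$ as well. ∎

**Proof of Lemma 3.7.** For $\theta(t)$ all $c_\ell$ vanish, and nonzero features occur only on levels at most 2. By Lemma 3.3, in layer $\ell$ the value is zero at all leg nodes of level above $\ell+2$, and in all pads attached at levels above $\ell+1$.

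For $1\le\ell\le L-3$, the only possibly nonzero input of $v_{\ell+2}$ in layer $\ell$ is thus $f_{\ell-1}$. This gives $f_\ell=[x_2-\ell]_+$. In particular $f_{L-3}=0$ on every leg. So the root has value zero in layer $L-2$, and the formula also holds for $\ell=L-2$.

In layer $\ell$, the node $v_{\ell+1}$ receives $g_{\ell-1}$ from $v_\ell$ and $t_\ell f_{\ell-1}$ from itself. Its other inputs are zero.

In layer $\ell$, the node $v_\ell$ receives $u_{\ell-1}$ from $v_{\ell-1}$, $t_\ell g_{\ell-1}$ from itself, and $f_{\ell-1}$ from $v_{\ell+1}$. It also has one pad, which contributes zero if $\ell=1$. If $\ell\ge2$, the pad is zero in layer $\ell-2$, while $v_\ell$ has value $f_{\ell-2}$ there. The pad hence contributes $[f_{\ell-2}-1]_+=f_{\ell-1}$.

In layer $L-2$, the root and its pads are zero. In layer $L-1$, these pads are therefore still zero and the root has value $[\sum g_{L-2}-1]_+$. The formula for $z_L$ follows. ∎

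**Proof of Proposition 3.9.** Put $R=5KL^2$ and $R'=9KLR$. Let $E_i=e_1+\dots+e_{L-1}$ for a leg with $x_2=i$; explicitly, $E_i=i^2$. We assign a leg and an offset to each term:

| Term | Leg | Offset |
|---|---|---|
| $y_i$ | $\langle0,i,R\rangle$ | $R-L+1$ |
| $q_i$ | $\langle i,R,R'\rangle$ | $R'+E_i-L+1$ |

For an equation with $n$ terms and right-hand side $c$, create a gadget from the $n$ corresponding legs. Its label is $c-1$ plus the sum of their offsets, which is positive. Also create a *twin* of this gadget, in which every leaf feature is increased by $1$ and the label by $n$.

Call a leg *unclipped* if every argument of $[\cdot]_+$ in its recurrence for $u_\ell$ is nonnegative.

*Claim. If all legs are unclipped, then $\theta(t)$ fits the gadgets if and only if $t$ solves $\Sigma$.*

On the leg of $y_i$ we have $f_\ell=e_\ell=0$ and $g_\ell=[i-\ell]_+$. Hence

$$u_\ell=R-\ell+\sum_{j\le\ell}t_j\,[i-j+1]_+ .\tag{4}$$

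By Lemma 3.7, the gadget with only this leg has $z_L=R-L+y_i$, for every $i\le L$. So the gadgets of the first three equations are fitted exactly when $y_{L-2}=y_{L-1}=y_L=0$. Assume this from now on. By (2), $t_L=P_L=0$. Every root then has $z_L=\sum u_{L-1}-1$, and on the leg of $y_i$ the value $u_{L-1}$ is $y_i$ plus the offset.

On the leg of $q_i$, the recurrence for $g_\ell$ is the same as the recurrence for $u_\ell$ on the leg of $y_i$. The latter leg occurs in some gadget and is unclipped, so $g_\ell$ is given by (4). Using $t_L=0$, we get

$$\sum_{\ell<L}t_\ell g_{\ell-1}=\sum_{\ell\le L}t_\ell(R-\ell+1)+\sum_{j\le i}t_j\,(i-j+1)\,(P_L-P_j).$$

The first sum on the right is $y_L+(R-L)P_L=0$, and the second is $q_i$. So on this leg $u_{L-1}$ is $q_i$ plus the offset. Each gadget is therefore fitted exactly when its equation holds. In a twin, each $u_{L-1}$ is larger by one, so the same is true there. This proves the claim.

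To prove (a), increase the leaf feature of a leg by one. This does not change $f$, $g$ or $e$. The resulting increase of $u_\ell$ is nonnegative and nonincreasing in $\ell$, and it equals $1$ for $\ell=0$. Since $\theta(t)$ fits both a gadget and its twin, the increases of $u_{L-1}$ on the $n$ legs sum to $n$. So every $u_\ell$ increases by exactly one. Now $[s+1]_+-[s]_+=1$ implies $s\ge0$. All legs are hence unclipped, and the claim applies.

To prove (b), note that $|t_\ell|\le4K$ by (2). The right-hand side of (4) therefore differs from $R$ by at most $4KL^2+L\le R$. By induction on $\ell$, the legs of the $y_i$ are unclipped and have values in $[0,2R]$. On the leg of $q_i$, each layer then decreases $u_\ell$ by at most $8KR+1$, and $L(8KR+1)\le R'$. So these legs are unclipped too, as are the legs of the twins. The claim applies again. ∎

**Proof of Theorem 3.10.** *(Membership.)* Introduce a real variable for each parameter and for each value $z_\ell(v)$ and $h_\ell(v)$. The relation $h=[z]_+$ is expressed by $h\ge0$, $h\ge z$ and $h(h-z)=0$. Square roots and the standard losses are likewise expressed by formulas of constant size.

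*(Hardness.)* Let $\Phi$ be a system of equations of the forms $X=1$, $X+Y=Z$ and $XY=Z$, and let $B\ge1$ be an integer. We construct a learning problem with two properties.

(i) If $\Phi$ has a solution with all values in $[-B,B]$, then some free GNN fits the problem.

(ii) If $\theta$ fits the problem, then $\Phi$ has a solution in the field generated by the parameters of $\theta$.

This proves hardness. Indeed, the range condition on a variable $X$ of ETR-INV can be written as $2X=1+S^2$ and $X+T^2=2$, with new variables $S,T$. After naming constants and subterms, we obtain a system $\Phi$ that is solvable exactly when the ETR-INV instance is, and all of whose real solutions have values in $[-4,4]$.

Let $X_jY_j=Z_j$, for $1\le j\le m$, be the product equations of $\Phi$. Replace the $j$-th of them by

$$X_j=y_{2j}-2y_{2j-1}+y_{2j-2},\qquad Y_j=y_{2j}-y_{2j-1},\qquad Z_j=-q_{2j}+2q_{2j-1}-q_{2j-2}.$$

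By (2), these say that $X_j=t_{2j}$, $Y_j=P_{2j}$ and $Z_j=t_{2j}P_{2j}$.

Every equation now states that a signed sum of at most five terms equals $0$ or $1$. For each term $U$, including every $y_i$ with $1\le i\le2m$, add a variable $\bar U$ with the equation $U+\bar U=0$, and replace $-U$ by $\bar U$. Shorten long sums by replacing $U+V$ with a new variable $S$, subject to $U+V+\bar S=0$ and $S+\bar S=0$. Let $N$ be the total number of variables of $\Phi$ and added variables, and put $L=2m+N+3$. Identify these $N$ variables with $y_{2m+1},\dots,y_{L-3}$, and add $y_{L-2}=y_{L-1}=y_L=0$. The result is a leg system $\Sigma$.

The learning problem consists of

- the calibration gadgets;
- for each $1\le k\le L-2$, a gadget with the single probe $(k,L)$ and label $L-1$;
- the gadgets of Proposition 3.9 for $\Sigma$ and $K=30B^2L^2$.

To prove (ii), let $\theta$ fit these gadgets. By Proposition 3.5, all $\xi_k$ vanish, and $\theta$ has the outputs of $\theta(t)$ with $t_\ell=a_\ell/w_\ell$. By Proposition 3.9(a), $t$ solves $\Sigma$. The coordinates $y_i$ that stand for the variables of $\Phi$ then solve $\Phi$, and they are integer combinations of the $t_\ell$.

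To prove (i), take a bounded solution of $\Phi$ and put $P_{2j}=Y_j$ and $P_{2j-1}=Y_j-X_j$. This determines $t_i$, $y_i$ and $q_i$ for $i\le2m$, with
$$|P_i|\le2B,\qquad |t_i|\le3B,\qquad |y_i|\le2BL,\qquad |q_i|\le6B^2L^2 .$$
Give $y_{2m+1},\dots,y_L$ their intended values. This does not affect $q_1,\dots,q_{2m}$. Each of these values is a signed sum of at most five numbers of magnitude at most $6B^2L^2$, so $|y_i|\le K$ for all $i$. The corresponding $t$ solves $\Sigma$. By Propositions 3.5 and 3.9(b), $\theta(t)$ fits all gadgets.

Finally, apply Proposition 3.2 and scale the data as in the proof of Theorem 3.6. For $B=4$ all numbers are polynomially bounded. ∎

**Proof of Corollary 3.11.** The number $\alpha$ is the only root of some integer polynomial in some closed interval with rational endpoints. Write the two inequalities as equations with squared slack variables, and name all subterms. This gives a solvable system $\Phi$ in which one variable equals $\alpha$ in every real solution. Choose $B$ large enough and apply (i) and (ii) above. ∎

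## B Proofs for Section 4

**Proof of Proposition 4.1.** Replace every pad by a single node of degree one. The construction of Proposition 3.2 then yields a tree of maximum degree three. The proofs above use the structure of the pads only in Lemma 3.3, for $\ell<L$, and in the values $e_\ell$.

*(Mean.)* All leg nodes still have degree three, so (1) holds at these nodes after rescaling $w_\ell$. Lemma 3.3 still holds, because a mean of equal values does not depend on their number. The only change is that $e_\ell=f_{\ell-1}+[3f_{\ell-2}-1]_+$ for $\ell\ge2$. These are again nonnegative integers that do not depend on $t$ and vanish for $x_2=0$. It suffices to recompute $E_i$.

*(Sum.)* The values $e_\ell$ are unchanged. If $b_1,\dots,b_{L-1}\le0$, then Lemma 3.3 holds on every graph for $\ell<L$, with $c_\ell=0$. So it suffices to force these inequalities.

Let $C$ be the undoubled calibration gadget with leaf feature $4L$. For $1\le k<L$, add a copy $C_k$ of $C$ with the same label, in which one pad of $v_{k+1}$ is removed. For a normal GNN this pad is zero up to layer $k$, and its later values cannot reach the root in time. Normal GNNs hence fit $C_k$.

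Conversely, let $\theta$ fit all gadgets. On an undoubled leg we have
$$z_\ell(v_\ell)=w_\ell h_{\ell-1}(v_{\ell-1})+\eta_\ell,$$
where $\eta_\ell$ does not depend on the leaf feature. As in (O1), the distinct labels imply that all $w_\ell$ are nonzero and that all $z_\ell(v_\ell)$ are positive on $C$. With the later $\eta_\ell$ held fixed, $z_L(v_L)$ is therefore a monotone function of $z_{k+1}(v_{k+1})$, and it is strictly monotone near the value taken on $C$.

Suppose that $k<L$ is the least index with $b_k>0$. On $C$, the pad that is missing from $C_k$ has value zero before layer $k$ and value $b_k$ in layer $k$. Removing it changes nothing at the other nodes up to layer $k$. In layer $k+1$ it changes only $z_{k+1}(v_{k+1})$, by $-w_{k+1}b_k\ne0$. This change spreads by one edge per layer, so it does not affect any $\eta_\ell$ with $\ell>k+1$. Hence $z_L(v_L)$ differs between $C$ and $C_k$, a contradiction. ∎

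**Proof of Theorem 4.2.** On a cubic graph with adjacency matrix $A$, the output is $p(A)x+c\mathbf 1$, where $p(z)=\prod_\ell(a_\ell+w_\ell z)$. The constant $c$ depends only on $\theta$ and vanishes if the biases do. A gadget with all features zero and label zero forces $c=0$.

Consider an undoubled one-legged gadget. The entry of $A^k$ at $(v_L,v_{L-j})$ is $0$ for $k<j$ and $1$ for $k=j$. By solving a triangular system we can thus choose features on the leg so that the output at the root is any given rational linear form in the coefficients of $p$. By Proposition 3.2, whose proof does not depend on the activation, it suffices to show that the following is NP-hard: does a given rational affine space of monic polynomials of degree $L$ contain a polynomial with only real roots?

We reduce from 3-SAT. Represent the variables by reals $X_1,\dots,X_n$, and a negated variable by $-X_i$. List pairs $(\alpha_j,\gamma_j)$, $1\le j\le m$, of affine functions of $X$:

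- $(X_i,\,2)$ for each variable;
- $(0,\,-\frac52-S)$ for each clause, where $S$ is the sum of its three literals.

Let $L=3m$, let $p_0(z)=\prod_{j=1}^m(z-j)^2(z-j-\frac12)$, and put $\kappa_j=p_0''(j)/2\ne0$. For a small rational $\varepsilon>0$, let $p_X$ be the monic polynomial of degree $L$ with

$$p_X(j)=\kappa_j\varepsilon^2\gamma_j,\qquad p_X'(j)=2\kappa_j\varepsilon\alpha_j,\qquad p_X''(j)=2\kappa_j\qquad(1\le j\le m).$$

By Hermite interpolation, $p_X$ is unique and affine in $X$. Our affine space is $\{p_X\mid X\in\mathbb R^n\}$.

Suppose that $p_X$ has only real roots $r_i$. Since $(p_X'/p_X)'=-\sum_i(z-r_i)^{-2}$, we have Laguerre's inequality $p_Xp_X''\le(p_X')^2$ on $\mathbb R$. At $z=j$ it reads $\gamma_j\le2\alpha_j^2$. Hence $|X_i|\ge1$ for every variable and $S\ge-\frac52$ for every clause. No clause then has three negative literals, so the signs of $X$ satisfy the formula.

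Conversely, a satisfying assignment gives $X\in\{-2,2\}^n$ such that each quadratic $s^2+2\alpha_js+\gamma_j$ is at most $-\frac12$ at $s=-\alpha_j$ and at least $7$ at $s=\pm5$. The coefficients of $p_X-p_0$ are $O(\varepsilon)$, and for $|s|\le5$ Taylor expansion gives

$$p_X(j+\varepsilon s)=\kappa_j\varepsilon^2(s^2+2\alpha_js+\gamma_j)+O(\varepsilon^3).$$

By Cramer's rule, the implied constants are at most $2^{\mathrm{poly}(m)}$, uniformly in $X\in\{-2,2\}^n$. The numbers $|\kappa_j|$, $|p_0(j+\frac14)|$ and $|p_0(j+\frac34)|$ are at least $4^{-L}$. We can therefore fix $\varepsilon=2^{-\mathrm{poly}(m)}<\frac1{20}$ in advance so that, for each $j$, the polynomial $p_X$ changes sign twice within distance $5\varepsilon$ of $j$ and once in $(j+\frac14,j+\frac34)$. It then has $3m=L$ real roots. ∎
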